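# Nearly Tight Oracle Complexity of Global Robust Nonconvex Optimization Under Implementation Errors

Claude

*Autonomous unpublished manuscript*

A manufactured design always differs from the computed one. Robust optimization guards against this by minimizing the highest cost within distance $\Gamma$ of the design. We study how many calls to an oracle that returns a worst neighbor are needed to solve this problem globally, for an arbitrary upper semicontinuous cost. The goal is to do at least as well as every design within distance $D$ of the starting point, when those designs are judged at a larger radius $\Gamma'$.

Fix the dimension $n\ge2$ and the ratio $D/\Gamma$, and let $\Gamma'=(1+\varepsilon)\Gamma$ with $\varepsilon$ small. For every centrally symmetric convex uncertainty set, we show that the number of calls is, up to one logarithmic factor, the reciprocal of the relative area of the smallest section of the set at depth $\varepsilon$. This gives $\varepsilon^{-(n-1)/2}$ for ellipsoids and $\varepsilon^{-(n-1)}$ for polytopes. For the Euclidean ball, we also find a sharp threshold at $D=r:=\sqrt{\Gamma'^2-\Gamma^2}$. If $D<r$, a local search with explicit step sizes succeeds in a number of calls independent of $n$, and in high dimension no deterministic method can save a single call. If $D>r$ and the radii are fixed, $(D/r)^n$ calls are necessary and sufficient, up to factors polynomial in $n$.

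*Subject classifications:* Robust optimization; Global optimization; Implementation errors; Oracle complexity

## 1. Introduction

Errors accompany the realization of any design. Components are misplaced, dimensions drift, and the parameters of a model are known only approximately. A design with the lowest nominal cost may therefore perform poorly once it is built. Robust optimization responds by judging a design $x$ through the largest cost $f(x+\Delta x)$ over an uncertainty set of errors $\Delta x$. The same objective is used to train neural networks under the name of sharpness-aware minimization (see Foret et al. 2021).

For convex problems, there is a mature theory of which uncertainty sets lead to tractable robust counterparts (see Bertsimas et al. 2011). There are also methods that need only an oracle for the worst case or for the nominal problem (see Mutapcic and Boyd 2009, Ben-Tal et al. 2015).

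Bertsimas, Nohadani and Teo (2010a,b) carried robust optimization to nonconvex costs given by simulations. Their method alternates between exploring the neighborhood of a design and moving away from the worst neighbors found. They analyzed its global convergence for convex costs. Later work on nonconvex costs provides

1. convergence to stationary points (see Menickelly and Wild 2020, Jin et al. 2020),
2. asymptotic global convergence through annealing (see Bertsimas and Nohadani 2010), or
3. global guarantees under a kernel model for the cost (see Bogunovic et al. 2018).

General min-max problems are known to need exponentially many gradient queries (see Bernasconi et al. 2026), but that result does not address the structure $f(x+\Delta x)$. To our knowledge, the basic quantitative question has remained open: how many neighborhood explorations does it take to find a *globally* robust design? A grid needs order $\varepsilon^{-n}$ of them for accuracy $\varepsilon$, and for nominal Lipschitz problems a grid cannot be beaten (see Nemirovski and Yudin 1983).

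In this paper, we answer the question for upper semicontinuous costs. We count exact explorations of radius $\Gamma$, and we compare against all designs within distance $D$ of the starting point, judged at radius $\Gamma'>\Gamma$. The cost may be arbitrarily rough, yet a grid is far from optimal. The curvature of the uncertainty set takes over the role that smoothness of the cost plays in nominal optimization.

- For every centrally symmetric convex uncertainty set in fixed dimension $n\ge 2$, we determine the complexity up to one logarithmic factor as $\Gamma'\downarrow\Gamma$ (Theorem 2). Ellipsoids have the smallest possible exponent, and polytopes have the largest.
- For the Euclidean ball, we determine it in every dimension $n\ge2$, up to a polynomial in $n$ and a logarithm, whenever $\Gamma^2+D^2\ge\Gamma'^2$ (Theorem 4). It is exponential in $n$ when this inequality is strict.
- For the Euclidean ball with $\Gamma^2+D^2<\Gamma'^2$, the complexity is bounded independently of $n$. In high dimension we compute it exactly for deterministic methods (Theorem 3). An optimal method is to step away from the worst neighbor, as Bertsimas, Nohadani and Teo proposed, with particular step sizes.

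The closest geometric result is due to Demouth et al. (2009). They ask how many members of a *given* covering suffice to cover all but volume $\varepsilon$. They obtain $\varepsilon^{-(n-1)/2}$, up to logarithms, for balls, and $1/\varepsilon$ for squares in the plane. Our Proposition 6 is a covering result of this kind for translates of any symmetric convex body, with no logarithmic loss.

Several of our tools are classical. The passage from coverings to queries adapts the halving argument of exact learning (see Hegedüs 1995). The volume estimates draw on Dudley (1974) and on the theory of minimal caps (see Ewald et al. 1970, Bárány and Larman 1988). The Euclidean analysis uses the semiconcavity of squared distance functions (see Rajan 1994, Chazal et al. 2009) and a shrinking-ball argument similar to that of Bubeck et al. (2015). Comparison at a larger radius also appears in tolerant robust learning (see Ashtiani et al. 2023).

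**Structure of the paper:** Section 2 defines the problem and reduces its complexity to a geometric quantity. Section 3 evaluates this quantity for general uncertainty sets, and Section 4 treats the Euclidean ball in arbitrary dimension. Section 5 adds parameter uncertainties, and Section 6 concludes. The longer proofs are in the appendices.

## 2. The Global Robust Problem Under Implementation Errors

We first state the problem and interpret it as a covering problem. This leads to a notion of depth, which governs the complexity from both sides.

### 2.1. Problem Definition

Let $\mathcal B\subset\mathbb R^n$ be a compact convex set with nonempty interior and $\mathcal B=-\mathcal B$. Let $\|\cdot\|$ be the norm with unit ball $\mathcal B$. The uncertainty set is $\Gamma\mathcal B$, where $\Gamma>0$. The *neighborhood* of radius $\rho$ of a design $x$ is $\mathcal N(x,\rho):=x+\rho\mathcal B$. For an upper semicontinuous cost $f:\mathbb R^n\to\mathbb R$, the *worst case cost* is

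$$g_\rho(x):=\max_{y\in\mathcal N(x,\rho)}f(y).$$

We place the starting design at the origin and write $\mathcal X:=D\mathcal B$, where $D>0$. Given $\Gamma'>\Gamma$, the *global robust problem* is to find $\hat x\in\mathbb R^n$ such that

$$g_\Gamma(\hat x)\le g_{\Gamma'}(z)\qquad\text{for all }z\in\mathcal X. \tag{1}$$

The problem is unconstrained: $\mathcal X$ is the set of competitors, and $\hat x$ need not belong to it. If $f$ is $L$-Lipschitz with respect to $\|\cdot\|$, then (1) implies the usual guarantee $g_\Gamma(\hat x)\le\min_{\mathcal X}g_\Gamma+L(\Gamma'-\Gamma)$.

An algorithm learns about $f$ through *neighborhood explorations*. It submits a design $x$, and an oracle returns one maximizer $y$ of $f$ on $\mathcal N(x,\Gamma)$, together with $f(y)$. Ties may be broken arbitrarily. We require that the returned design has been explored at radius $\Gamma$, which costs at most one extra call.

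**Definition 1.** The *complexity* $N$ is the least number of calls within which a deterministic algorithm achieves (1), for every upper semicontinuous $f$ and every oracle for $f$.

We say that a lower bound on $N$ holds *in the strong sense* if it survives the following three changes, made together:

- The algorithm may be randomized and need only succeed with probability $1/2$.
- The cost is known to be infinitely differentiable.
- The oracle accepts any radius $\rho\ge0$ and reports all derivatives of $f$ at the point it returns.

The choice $\rho=0$ includes ordinary function and gradient evaluations.

### 2.2. The Robust Problem as a Covering Problem

A worst neighbor $y$ is informative about more than the design that produced it. Every $z\in\mathcal N(y,\Gamma')$ has $g_{\Gamma'}(z)\ge f(y)$. This observation proves the following statement.

**Proposition 1.** *If the sets $\mathcal N(y^1,\Gamma'),\dots,\mathcal N(y^T,\Gamma')$ cover $\mathcal X$, then $\min_k f(y^k)\le g_{\Gamma'}(z)$ for all $z\in\mathcal X$. If each $y^k$ is the answer of the oracle at $x^k$, then the design $x^k$ with the smallest $f(y^k)$ satisfies (1).*

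We therefore want to cover $\mathcal X$ by neighborhoods of radius $\Gamma'$, while an adversary displaces each center that we choose by up to $\Gamma$.

### 2.3. The Depth of a Design

A good query covers many of the remaining competitors, however it is displaced.

**Definition 2.** Let $\mu$ be a Borel probability measure on $\mathcal X$. The *depth* of $x$ is $\inf_{y\in\mathcal N(x,\Gamma)}\mu(\mathcal N(y,\Gamma'))$. The *guaranteed depth* is

$$\alpha(\Gamma'):=\inf_\mu\ \sup_{x\in\mathbb R^n}\ \inf_{y\in\mathcal N(x,\Gamma)}\mu(\mathcal N(y,\Gamma')). \tag{2}$$

This is an analogue of halfspace depth, on which the center of gravity method of convex optimization rests. A different depth based on translates of a convex body is studied by Molchanov and Nagy (2026). We have $\alpha(\Gamma')>0$, because the depth of $x$ is at least $\mu(\mathcal N(x,\Gamma'-\Gamma))$ and finitely many such neighborhoods cover $\mathcal X$.

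### 2.4. A Global Search Algorithm

Fix $0<\eta<\Gamma'-\Gamma$. The algorithm always explores a deepest design.

**Algorithm 1.**

*Step 0. Initialization:* Let $\mathcal Z^1$ be a maximal subset of $\mathcal X$ whose pairwise distances exceed $\eta$. Set $k:=1$.

*Step 1. Deepest Design:* Choose $x^k$ to maximize $\min_{y\in\mathcal N(x,\Gamma)}\#\big(\mathcal Z^k\cap\mathcal N(y,\Gamma'-\eta)\big)$ over $x$.

*Step 2. Neighborhood Exploration:* Obtain a worst neighbor $y^k$ of $x^k$.

*Step 3. Exclusion:* Set $\mathcal Z^{k+1}:=\mathcal Z^k\setminus\mathcal N(y^k,\Gamma'-\eta)$. If this set is empty, return the $x^j$ with the smallest $f(y^j)$. Otherwise, increase $k$ by one and go to Step 1.

**Theorem 1.** *Algorithm 1 achieves (1), and*

$$\frac1{2\alpha(\Gamma')}\ \le\ N\ \le\ 1+\frac{n\ln(1+2D/\eta)}{\alpha(\Gamma'-\eta)}.$$

*The upper bound applies to Algorithm 1. The lower bound holds in the strong sense.*

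The proof is in Appendix A. Each iteration removes a fixed fraction of the remaining competitors. Conversely, if no design is deep, one can scatter high-cost spots so that every neighborhood contains one, while each spot affects few competitors. Erasing the spots around one random competitor then goes unnoticed.

The same construction shows that measuring accuracy in the radius loses nothing compared with measuring it in the cost.

**Proposition 2.** *Suppose an algorithm returns, with probability at least $1/2$, a design with $g_\Gamma(\hat x)<\min_{\mathcal X}g_\Gamma+(\Gamma'-\Gamma)$ for every $1$-Lipschitz cost. Then it needs at least $1/(2\alpha(\Gamma'))$ calls.*

### 2.5. Inexact Explorations

In practice, a neighborhood is explored by a heuristic such as multistart gradient ascent. Our algorithms produce a covering as long as $\|y^k-x^k\|\le\Gamma$. Hence, with *any* exploration routine, $\min_k f(y^k)$ is a rigorous lower bound on $g_{\Gamma'}$ throughout $\mathcal X$. If the routine underestimates worst case costs by at most $\tau$, the returned design satisfies (1) up to $\tau$.

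We count explorations only. We do not bound the work inside an exploration or in Step 1 of Algorithm 1.

## 3. General Uncertainty Sets in Fixed Dimension

In this section, we scale so that $\Gamma=1$ and write $\Gamma'=1+\varepsilon$.

### 3.1. The Smallest Section

For a Euclidean unit vector $u$, let $h(u):=\max_{w\in\mathcal B}\langle u,w\rangle$. The hyperplane $\langle u,w\rangle=h(u)$ supports $\mathcal B$ and cuts a section from the enlarged set $(1+\varepsilon)\mathcal B$. With "area" denoting $(n-1)$-dimensional volume, define

$$\sigma(\varepsilon):=\inf_u\ \frac{\operatorname{area}\{w\in(1+\varepsilon)\mathcal B:\langle u,w\rangle=h(u)\}}{\operatorname{area}(\mathcal B\cap u^\perp)}. \tag{3}$$

This quantity is invariant under invertible linear maps, and it is small when $\mathcal B$ has a sharp tip.

**Theorem 2.** *Let $n\ge2$ and $0<\varepsilon\le4^{-n}/(2n)$. There is a constant $C_n$, depending only on $n$, such that for every centrally symmetric convex body $\mathcal B$,*

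$$\frac{D^{n-1}}{2\sigma(\varepsilon)}\ \le\ N\ \le\ \frac{C_n(D+2)^n\ln(2+4D/\varepsilon)}{\sigma(\varepsilon)}.$$

*The lower bound holds in the strong sense.*

The detailed proof is in Appendix B. It rests on two ideas:

(i) If the competitors lie in a hyperplane, the adversary can push each center away from it, so that only one small section is covered.

(ii) No other strategy of the adversary is much better. From any covering by translates of $\mathcal B$, select centers greedily, each time the one nearest to a competitor not yet covered at radius $1+\varepsilon$. The thin spindles that join these competitors to their centers are pairwise disjoint, and each has volume at least of order $\sigma(\varepsilon)$.

### 3.2. Application Example I - Standard Uncertainty Sets

**Corollary 1.** *Fix $n\ge2$, $D$ and $\mathcal B$, and let $\varepsilon\to0$. Then $N=\Omega(\varepsilon^{-(n-1)/2})$ and $N=O(\varepsilon^{-(n-1)}\ln(1/\varepsilon))$. For the following sets, $N=\Omega(\varepsilon^{-\kappa})$ and $N=O(\varepsilon^{-\kappa}\ln(1/\varepsilon))$.*

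| Uncertainty set | Exponent $\kappa$ |
|---|---|
| Ellipsoid | $(n-1)/2$ |
| $\ell_p$ ball, $1<p<\infty$ | $(n-1)/\min(p,2)$ |
| Product of $k$ Euclidean balls | $(n+k)/2-1$ |
| Symmetric polytope (box, $\ell_1$ ball, budget set) | $n-1$ |

*The same bounds hold for reaching $g_1(\hat x)\le\min_{\mathcal X}g_1+\varepsilon$ with $1$-Lipschitz costs.*

The proof is in Appendix C. Measured in calls to the respective oracles, the robust Lipschitz problem is always easier than the nominal one, whose exponent is $n$. Replacing an ellipsoid by a fixed polytope doubles the exponent.

## 4. The Euclidean Ball in Arbitrary Dimension

Design problems often have hundreds of variables, so the dependence on $n$ matters. In this section, $\mathcal B$ is the Euclidean ball unless stated otherwise. Ellipsoids follow by a linear change of variables. The decisive length is

$$r:=\sqrt{\Gamma'^2-\Gamma^2}.$$

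The starting design itself satisfies (1) when $D\le\Gamma'-\Gamma$. For $\Gamma'=(1+\varepsilon)\Gamma$, that trivial range is $\varepsilon\Gamma$, whereas $r>\sqrt{2\varepsilon}\,\Gamma$.

### 4.1. Below the Threshold

Suppose that $D<r$. Define step sizes and a horizon by

$$t_1:=\frac{r^2-D^2}{2\Gamma^2},\qquad t_{k+1}:=t_k+\frac{t_k^2}2,\qquad T:=\min\Big\{k\ge1:\ t_{k+1}\ge\frac{r^2}{2\Gamma^2}\Big\}. \tag{4}$$

**Algorithm 2.**

*Step 0. Initialization:* Set $x^1:=0$ and $k:=1$.

*Step 1. Neighborhood Exploration:* Obtain a worst neighbor $y^k=x^k+\Delta x^k$. If $k=T$, return the $x^j$ with the smallest $f(y^j)$.

*Step 2. Robust Move:* Set $x^{k+1}:=x^k-t_k\Delta x^k$, increase $k$ by one, and go to Step 1.

**Theorem 3.** *Let $\mathcal B$ be the Euclidean ball and $D<r$. In every dimension, Algorithm 2 achieves (1) with $T$ calls, where*

$$\frac{4\Gamma^2D^2}{r^2(r^2-D^2)}\ \le\ T\ \le\ 1+\frac{(4\Gamma^2+r^2)D^2}{r^2(r^2-D^2)}.$$

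*If $n\ge T$, then $N=T$.*

The proof, in Appendix D, shows that all uncovered competitors lie in a ball around $x^k$. This ball shrinks at an increasing rate, which is why the step sizes grow.

### 4.2. Above the Threshold

**Theorem 4.** *Let $\mathcal B$ be the Euclidean ball, $n\ge2$ and $D\ge r$. Put $Q:=(1+D/\Gamma')(D/r)^{n-1}$. Then*

$$\frac Q{5n}\ \le\ N\ \le\ 1+36\,n^4\,Q\,\ln\Big(1+\frac{4nD\Gamma'}{r^2}\Big).$$

*The lower bound holds in the strong sense.*

The proof is in Appendix E. It replaces the spindles of Section 3, which lose a factor exponential in $n$ or worse, by larger convex sets derived from the squared distance function. For fixed radii, Theorems 3 and 4 together give

$$\lim_{n\to\infty}N^{1/n}=\max\Big\{1,\ \frac D{\sqrt{\Gamma'^2-\Gamma^2}}\Big\}.$$

Box uncertainty, in contrast, has no dimension-free range beyond the trivial one.

**Proposition 3.** *If $\mathcal B=[-1,1]^n$ and $D>\Gamma'-\Gamma$, then $N\ge2^{n-1}$ in the strong sense.*

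*Proof.* Let $\mu$ be uniform on $\{-D,D\}^n$. Given $x$, choose $s\in\{-1,1\}^n$ with $s_ix_i\ge0$ for all $i$, and let $y=x+\Gamma s$. A vertex $z$ with $z_i=-Ds_i$ for some $i$ has $|z_i-y_i|\ge D+\Gamma>\Gamma'$. Hence $\alpha(\Gamma')\le2^{-n}$, and Theorem 1 applies. □

### 4.3. Application Example II - The Scale of a Scattering Design Problem

The electromagnetic problem of Bertsimas, Nohadani and Teo (2010a) has $n=100$ and $\Gamma=550\,\mu$m, and their local search ran for 65 iterations. Take $\Gamma'=1.05\,\Gamma$. The trivial range is then $27.5\,\mu$m, and $r\approx176\,\mu$m.

For $D=150\,\mu$m, Theorem 3 guarantees (1) after at most 106 exact explorations, whatever the cost function. For $D=250\,\mu$m, Theorem 4 shows that every method needs more than $10^{12}$ explorations on some smooth cost.

## 5. Generalization to Problems with Parameter Uncertainties

Let the cost $f(x,p)$ also depend on $m\ge1$ parameters, whose nominal value we take to be $0$. As in Bertsimas, Nohadani and Teo (2010a), the joint perturbation $(\Delta x,\Delta p)$ lies in a Euclidean ball of $\mathbb R^{n+m}$. We identify a design $x$ with $(x,0)$. Queries and competitors are designs, $\mathcal X$ is the ball of radius $D$ in $\mathbb R^n$, and neighborhoods are taken in $\mathbb R^{n+m}$.

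**Theorem 5.** *Let $n\ge2$ and $m\ge1$. If $D<r$, then Theorem 3 remains true, with Algorithm 2 using only the component $\Delta x^k$ of the worst perturbation. If $D\ge r$, then*

$$\tfrac12(D/r)^n\ \le\ N\ \le\ 1+9\,n^3(D/r)^n\ln\Big(1+\frac{4nD\Gamma'}{r^2}\Big).$$

The proof is in Appendix F. The bounds do not involve $m$. The first uncertain parameter raises the exponent of $1/\varepsilon$ from $(n-1)/2$ to $n/2$, and further parameters leave it unchanged.

## 6. Conclusions

We have shown that the number of neighborhood explorations needed for global robust optimization is a geometric property of the uncertainty set. For symmetric convex sets in fixed dimension, it is determined up to a logarithm by the smallest section. For the Euclidean ball, it passes from dimension-free to exponential at $\Gamma'^2=\Gamma^2+D^2$. On the dimension-free side, moving away from the worst neighbor is a global method for every upper semicontinuous cost.

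We have not determined whether the logarithm in Theorem 2 is necessary, nor the exact polynomial factor in Theorem 4. Uncertainty sets without central symmetry also remain open.

## Appendix A: Proofs of Theorem 1 and Proposition 2

Call a set $\mathcal Y$ a *$\Gamma$-cover* if it has finitely many points in each bounded set and every design is within distance $\Gamma$ of it. The following fact is used for both the lower and the upper bounds.

**Proposition 4.** *If $a>\alpha(\Gamma')$, there are a probability measure $\mu$ on $\mathcal X$ and a $\Gamma$-cover $\mathcal Y$ such that $\mu(\mathcal N(y,\Gamma'))<a$ for all $y\in\mathcal Y$.*

*Proof.* Choose $\mu$ for which every design has depth less than $a$. Call $y$ *light* if $\mu(\mathcal N(y,\Gamma'))<a$. Since $\mu(\mathcal N(y,\Gamma'+\delta))\to\mu(\mathcal N(y,\Gamma'))$ as $\delta\downarrow0$, the light points form an open set.

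Every design $x$ has a light point within distance $\Gamma$. Moving that point slightly toward $x$ if necessary, we may assume that the distance is less than $\Gamma$. By compactness, each closed cube of the integer grid is covered by finitely many open neighborhoods of radius $\Gamma$ that meet the cube and have light centers. Let $\mathcal Y$ consist of all these centers. □

*Proof of Theorem 1, upper bound.* A comparison of volumes gives $\#\mathcal Z^1\le(1+2D/\eta)^n$. The objective in Step 1 takes finitely many values, so its maximum is attained. Applying (2) to the uniform measure on $\mathcal Z^k$, we get

$$\#\mathcal Z^{k+1}\le\big(1-\alpha(\Gamma'-\eta)\big)\,\#\mathcal Z^k.$$

Hence the algorithm has stopped once $k>\ln(\#\mathcal Z^1)/\alpha(\Gamma'-\eta)$. By maximality, each $z\in\mathcal X$ is within $\eta$ of $\mathcal Z^1$, and therefore within $\Gamma'$ of some $y^k$. Proposition 1 gives (1).

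*Lower bound.* Let $a>\alpha(\Gamma')$, and take $\mu$ and $\mathcal Y$ from Proposition 4. For $y\in\mathcal Y$, choose $\delta_y\in(0,1)$ so that the sets $\mathcal N(y,\delta_y)$ are pairwise disjoint and $\mu(\mathcal N(y,\Gamma'+\delta_y))<a$. Let $b_y$ be a smooth function with values in $[0,1]$, supported in $\mathcal N(y,\delta_y)$, with $b_y(y)=1$. Define the smooth costs

$$\bar f:=\sum_{y\in\mathcal Y}b_y,\qquad f_z:=\sum_{y\in\mathcal Y:\ \|y-z\|>\Gamma'+\delta_y}b_y\quad(z\in\mathcal X).$$

Then $0\le f_z\le\bar f\le1$, and $f_z$ vanishes on $\mathcal N(z,\Gamma')$. If $z$ is drawn from $\mu$, any given $b_y$ is omitted from $f_z$ with probability less than $a$.

Fix an oracle for $\bar f$, and let $w$ be its answer to some query, of any radius. The point $w$ belongs to at most one set $\mathcal N(y,\delta_y)$. Unless the corresponding $b_y$ is omitted, $f_z=\bar f$ near $w$. In that case $w$ is also a maximizer for $f_z$, with the same value and derivatives, and we let the oracle for $f_z$ return it.

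Run a deterministic algorithm with at most $K$ calls on $\bar f$. With probability at least $1-Ka$ over $z$, its run on $f_z$ is identical. The returned design was explored at radius $\Gamma$, and the reported cost was $1$ because $\mathcal Y$ is a $\Gamma$-cover. Thus, for the cost $f_z$, we have $g_\Gamma(\hat x)=1>0=g_{\Gamma'}(z)$.

The algorithm therefore succeeds with probability at most $Ka$. By averaging, the same holds for a randomized algorithm. Hence $Ka\ge1/2$, and we let $a\downarrow\alpha(\Gamma')$. □

*Proof of Proposition 2.* Let $\delta=\Gamma'-\Gamma$. With $a$, $\mu$ and $\mathcal Y$ as above, use the $1$-Lipschitz costs

$$\bar f:=\big(\delta-\operatorname{dist}(\cdot,\mathcal Y)\big)_+,\qquad f_z:=\big(\delta-\operatorname{dist}(\cdot,\mathcal Y\setminus\mathcal N(z,\Gamma'))\big)_+.$$

Then $f_z\le\bar f$, and $f_z=0$ on $\mathcal N(z,\Gamma)$. Given a query $x$, fix a nearest point $y\in\mathcal Y$ and answer with $y$ and the value $\delta$. This answer is valid for $\bar f$. It is also valid for $f_z$ unless $z\in\mathcal N(y,\Gamma')$, an event of probability less than $a$. If the two runs coincide, then $g_\Gamma(\hat x)=\delta$ and $g_\Gamma(z)=0$. We conclude as before. □

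## Appendix B: Proof of Theorem 2

We use three classical facts (see Bonnesen and Fenchel 1934 for the first two, and Ewald et al. 1970 for the third).

- **(F1)** For a convex body symmetric about the origin, the area of the section $\langle u,w\rangle=t$ is an even function of $t$ that is nonincreasing in $|t|$.
- **(F2)** A $d$-dimensional convex body $S$ with centroid $0$ satisfies $-S\subset dS$.
- **(F3)** Let $p$ be an interior point of a convex body. If a halfspace cuts off the least volume among all halfspaces with $p$ on their boundary, then $p$ is the centroid of the corresponding section.

Throughout, $\Gamma=1$ and $0<\varepsilon\le4^{-n}/(2n)$. The value of $C_n$ may change from line to line. By (F1), $\sigma(\varepsilon)\le2^{n-1}$.

Let $q\in\mathcal B$ satisfy $\langle u,q\rangle=h(u)$. Shrinking the section in (3) by the factor $1/2$ toward $q$ gives a subset of the section for $\varepsilon/2$. Therefore

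$$\sigma(\varepsilon/2)\ge2^{1-n}\sigma(\varepsilon). \tag{5}$$

**Proposition 5.** *If $t:=\|y-z\|\in[1/2,1]$, then the spindle*

$$\mathcal S(z,y):=\{x:\ \|x-z\|+\|y-x\|\le t+\varepsilon/2\}$$

*has volume at least $c_n\sigma(\varepsilon)\operatorname{vol}\mathcal B$, where $c_n:=(8n)^{1-n}/16$.*

*Proof.* Put $p=(y-z)/t$ and $\mathcal K=(1+\varepsilon)\mathcal B$. Choose a unit vector $u$ that minimizes the volume of the cap $\{w\in\mathcal K:\langle u,w\rangle\ge\langle u,p\rangle\}$. Write $h=h(u)$, and let $q\in\mathcal B$ satisfy $\langle u,q\rangle=h$.

A hyperplane supporting $\mathcal B$ at $p$ cuts off a cap of volume at most $((1+\varepsilon)^n-1)\operatorname{vol}\mathcal B<4^{-n}\operatorname{vol}\mathcal B$. If $\langle u,p\rangle\le h/2$, the minimal cap would contain $\frac34q+\frac14\mathcal B$, whose volume is larger. Hence $h/2<\langle u,p\rangle\le h$.

Let $S=(\mathcal K-p)\cap u^\perp$. Using (F1), then (3), then (F1) again,

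$$\operatorname{area}S\ \ge\ \sigma(\varepsilon)\operatorname{area}(\mathcal B\cap u^\perp)\ \ge\ \frac{\sigma(\varepsilon)\operatorname{vol}\mathcal B}{2h}.$$

By (F3) and (F2), the set $M:=S\cap(-S)$ contains $S/(n-1)$. Every $v\in M$ has $\|p\pm v\|\le1+\varepsilon$.

Consider $x=z+sp+\frac t4v$, where $s\in[t/4,3t/4]$ and $v\in M$. Then

$$\|x-z\|\le\Big(s-\frac t4\Big)+\frac t4\|p+v\|\le s+\frac\varepsilon4.$$

In the same way, $\|y-x\|\le t-s+\varepsilon/4$. Thus $x\in\mathcal S(z,y)$. These points form a prism of volume $\frac t2\langle u,p\rangle(t/4)^{n-1}\operatorname{area}M$, which is at least $c_n\sigma(\varepsilon)\operatorname{vol}\mathcal B$. □

**Proposition 6.** *For every $1$-cover $\mathcal Y$, the set $\mathcal X$ is covered by at most $C_n(D+2)^n/\sigma(\varepsilon)$ of the sets $\mathcal N(y,1+\varepsilon)$, $y\in\mathcal Y$.*

*Proof.* Let $\varphi(z)=\operatorname{dist}(z,\mathcal Y)\le1$. Take a maximal subset of $\{z\in\mathcal X:\varphi(z)\le1/2\}$ whose pairwise distances exceed $1/2$. It has at most $(1+4D)^n$ points. Their nearest points in $\mathcal Y$ cover $\{z\in\mathcal X:\varphi(z)\le1/2\}$ at radius $1$.

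We cover the rest greedily. Given $y_1,\dots,y_{j-1}$, choose, if possible, $z_j\in\mathcal X$ with $\varphi(z_j)>1/2$ and $\|z_j-y_i\|>1+\varepsilon$ for all $i<j$. Let $y_j$ be a point of $\mathcal Y$ nearest to $z_j$.

Suppose that $x\in\mathcal S(z_i,y_i)\cap\mathcal S(z_j,y_j)$ for some $i<j$. The triangle inequality through $x$ gives

$$\|z_i-y_j\|+\|z_j-y_i\|\ \le\ \varphi(z_i)+\varphi(z_j)+\varepsilon\ \le\ \varphi(z_i)+1+\varepsilon.$$

This is impossible, since $\|z_i-y_j\|\ge\varphi(z_i)$ and $\|z_j-y_i\|>1+\varepsilon$.

The spindles are therefore disjoint, and they lie in $(D+2)\mathcal B$. By Proposition 5, the process stops after at most $(D+2)^n/(c_n\sigma(\varepsilon))$ steps. Since $\sigma(\varepsilon)\le2^{n-1}$, the first $(1+4D)^n$ points are absorbed in $C_n$. □

*Proof of Theorem 2.* Let $K$ be the bound in Proposition 6. Suppose that $\alpha(1+\varepsilon)<1/K$. Proposition 4 then gives a $1$-cover whose enlarged neighborhoods each have mass less than $1/K$. At most $K$ of them cover $\mathcal X$, which is a contradiction. Hence

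$$\frac1{\alpha(1+\varepsilon)}\le \frac{C_n(D+2)^n}{\sigma(\varepsilon)}.$$

We apply this with $\varepsilon/2$ in place of $\varepsilon$. The upper bound follows from (5) and Theorem 1 with $\eta=\varepsilon/2$.

For the lower bound, fix $u$ and let $\mu$ be uniform on $\mathcal X\cap u^\perp$. Let $q\in\mathcal B$ satisfy $\langle u,q\rangle=h(u)$. For every $x$, one of the points $y=x\pm q$ has $|\langle u,y\rangle|\ge h(u)$. By (F1), the area of $\mathcal N(y,1+\varepsilon)\cap u^\perp$ is at most the numerator in (3). Taking the infimum over $u$ gives $\alpha(1+\varepsilon)\le\sigma(\varepsilon)/D^{n-1}$, and Theorem 1 applies. □

## Appendix C: Proof of Corollary 1

By Theorem 2, it suffices to estimate $\sigma(\varepsilon)$. Constants may depend on $\mathcal B$. As before, $q\in\mathcal B$ denotes a point with $\langle u,q\rangle=h(u)$.

*General sets.* Every section contains $q+\varepsilon(\mathcal B\cap u^\perp)$, so $\sigma(\varepsilon)\ge\varepsilon^{n-1}$. Next, let $q$ be a point of $\mathcal B$ of maximal Euclidean length $R$, and take $u=q/R$. This section lies in a disc of radius $R\sqrt{2\varepsilon+\varepsilon^2}$, so $\sigma(\varepsilon)=O(\varepsilon^{(n-1)/2})$.

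*Ellipsoids.* Here $\sigma(\varepsilon)=(2\varepsilon+\varepsilon^2)^{(n-1)/2}$.

*Polytopes.* Let $u$ expose a single vertex $q$. Then $\|w-q\|\le C(h(u)-\langle u,w\rangle)$ holds at all vertices for some $C$, and hence on $\mathcal B$. Thus the section has diameter $O(\varepsilon)$.

*The $\ell_p$ ball.* Let $s=\min(p,2)$. For $\|q\|=1$, we have $\|q+v\|+\|q-v\|\le2+C_p\|v\|^s$ (see Lindenstrauss and Tzafriri 1979, Section 1.e). If $v\in u^\perp$, then $\|q-v\|\ge1$, so $\|q+v\|\le1+C_p\|v\|^s$. This gives $\sigma(\varepsilon)\ge(\varepsilon/C_p)^{(n-1)/s}$. For $p\ge2$, the general upper bound matches. For $p<2$, a coordinate direction gives an $\ell_p$ ball of radius $((1+\varepsilon)^p-1)^{1/p}$ as the section, which also matches.

*Products of $k$ balls.* We may choose $q$ so that every block $q_i$ is a unit vector and $u_i$ is a nonnegative multiple of $q_i$. The subspace $W=\{v:v_i\perp q_i\text{ for all }i\}$ of $u^\perp$ has dimension $n-k$. The section contains $q+v+v'$ whenever $v\in W$, $v'\in u^\perp\cap W^\perp$, $\|v\|_2\le\sqrt\varepsilon$ and $\|v'\|_2\le\varepsilon/2$. Hence $\sigma(\varepsilon)=\Omega(\varepsilon^{(n-k)/2+k-1})$.

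Conversely, take $u=q/\sqrt k$, and let $q+v$ lie in the section. The numbers $\langle q_i,v_i\rangle$ are at most $\varepsilon$ and sum to zero, so all are $O(\varepsilon)$ in absolute value. The constraints $\|q_i+v_i\|_2\le1+\varepsilon$ then force the component of $v$ in $W$ to be $O(\sqrt\varepsilon)$. This gives the matching bound.

*Lipschitz costs.* The upper bounds follow from (1). The lower bounds follow from Proposition 2 with $\Gamma'=1+2\varepsilon$, the estimate $\alpha(1+2\varepsilon)\le\sigma(2\varepsilon)/D^{n-1}$, and (5). □

## Appendix D: Proof of Theorem 3

Put $s_k:=r^2-2\Gamma^2t_k$. By (4), $s_1=D^2$ and $s_{k+1}=s_k-\Gamma^2t_k^2$. Moreover, $s_k>0$ for $k\le T$, and $s_{T+1}\le0$.

*Correctness.* Suppose that some $z\in\mathcal X$ has $\|z-y^k\|>\Gamma'$ for all $k\le T$. Let $w=z-x^k$, and assume that $\|w\|^2\le s_k$, which is true for $k=1$. From $\|w-\Delta x^k\|^2>\Gamma'^2$ we obtain

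$$2\langle w,\Delta x^k\rangle<s_k+\Gamma^2-\Gamma'^2=-2\Gamma^2t_k. \tag{6}$$

Consequently,

$$\|z-x^{k+1}\|^2=\|w+t_k\Delta x^k\|^2<s_k-2\Gamma^2t_k^2+\Gamma^2t_k^2=s_{k+1},$$

where $x^{T+1}$ is defined by the same update. By induction, $\|z-x^{T+1}\|^2<0$, which is absurd. Thus the sets $\mathcal N(y^k,\Gamma')$ cover $\mathcal X$, and Proposition 1 applies.

*The size of $T$.* Let $b=r^2/(2\Gamma^2)$. We have

$$\frac1{t_k}-\frac1{t_{k+1}}=\frac1{2+t_k},\qquad\frac1{t_1}-\frac1b=\frac{2\Gamma^2D^2}{r^2(r^2-D^2)}.$$

Summing over $k\le T$ and using $t_{T+1}\ge b$ gives $T/2\ge1/t_1-1/b$. Summing over $k\le T-1$ and using $t_k\le t_T<b$ gives $(T-1)/(2+b)\le1/t_1-1/b$. These are the two stated bounds.

*Optimality.* Let $n\ge T$, and consider a deterministic algorithm with at most $T-1$ calls. We may assume that it never repeats a query. By continuity, there is $\tilde\Gamma>\Gamma'$ such that the sequences $\tilde t_k,\tilde s_k$ defined with $\tilde\Gamma$ in place of $\Gamma'$ still have $\tilde s_k>0$ for $k\le T$.

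We maintain a point $c^k$, a subspace $E_k$ of dimension $n-k+1$, and the sphere

$$\Sigma_k=\{c^k+w:\ w\in E_k,\ \|w\|^2=\tilde s_k\}.$$

Initially $c^1=0$ and $E_1=\mathbb R^n$, so $\Sigma_1\subset\mathcal X$. Given the $k$th query $x$, write the projection of $x-c^k$ onto $E_k$ as $\xi e$, where $\xi\ge0$ and $e\in E_k$ is a unit vector. Answer $y^k=x+\Gamma e$ with cost $1$, and set

$$c^{k+1}=c^k-\Gamma\tilde t_ke,\qquad E_{k+1}=E_k\cap e^\perp.$$

Then $\Sigma_{k+1}\subset\Sigma_k$. For $z\in\Sigma_{k+1}$, projecting $z-y^k$ onto $E_k$ gives

$$\|z-y^k\|^2\ge\Gamma^2(1+\tilde t_k)^2+\tilde s_{k+1}=\Gamma^2+2\Gamma^2\tilde t_k+\tilde s_k=\tilde\Gamma^2.$$

After at most $T-1$ calls, the current sphere is nonempty. Choose $z$ on it, and choose a smooth $f$ with values in $[0,1]$ that equals $1$ at all answers and vanishes on $\mathcal N(z,\Gamma')$. Every answer is valid for this cost. The returned design has $g_\Gamma(\hat x)=1>0=g_{\Gamma'}(z)$. Hence $N\ge T$. □

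## Appendix E: Proof of Theorem 4

Let $\omega_n$ be the volume of the Euclidean unit ball. The identity $\omega_n/\omega_{n-1}=\int_{-1}^1(1-t^2)^{(n-1)/2}dt$ gives $2/n\le\omega_n/\omega_{n-1}\le2$.

For a $\Gamma$-cover $\mathcal Y$, let $\varphi(w)=\operatorname{dist}(w,\mathcal Y)\le\Gamma$, and define

$$V(x):=\max_{w\in\mathbb R^n}\big[\varphi(w)^2-\|w-x\|^2\big],\qquad\mathcal C_z:=\{x\in\mathbb R^n:\ \|z-x\|^2+V(x)\le\Gamma'^2\}.$$

The maximum is attained because $\varphi$ is continuous and bounded. Part (b) below is a form of a known property of Delaunay simplices (see Rajan 1994).

**Proposition 7.**

*(a) The set $\mathcal C_z$ is convex and contains all designs within distance $r$ of $z$.*

*(b) For every $x$, there are at most $n+1$ points of $\mathcal Y$ such that each design $z$ with $x\in\mathcal C_z$ is within distance $\Gamma'$ of one of them.*

*(c) The set $\mathcal C_z$ contains a point at distance at least $\Gamma/3$ from $z$.*

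*Proof.* (a) The function $x\mapsto\|z-x\|^2+V(x)$ is a maximum of affine functions, and $V\le\Gamma^2$.

(b) For $y\in\mathcal Y$, the function $\ell_y(w)=\|w-y\|^2-\|w-x\|^2$ is affine on $\mathbb R^n$, and $V(x)=\max_w\min_y\ell_y(w)$. Near a maximizer $w^*$, only finitely many $y$ can attain the minimum. By optimality, $0$ is a convex combination of the gradients of the functions active at $w^*$. By Carathéodory's theorem, at most $n+1$ of them suffice, say $\ell_{y_i}$ with weights $\lambda_i$.

The function $\sum_i\lambda_i\ell_{y_i}$ is then constant and equal to $V(x)$. Evaluating it at $z$ gives

$$\sum_i\lambda_i\|z-y_i\|^2=\|z-x\|^2+V(x),$$

and the claim follows.

(c) Since $\varphi(w)\le\|w-x\|+\varphi(x)$ and $\varphi\le\Gamma$, we have $V(x)\le2\Gamma\varphi(x)$. Let $y\in\mathcal Y$ be nearest to $z$. Then $y\in\mathcal C_z$, which settles the case $\|y-z\|\ge\Gamma/3$. Otherwise, choose $x$ with $\|x-z\|=\Gamma/3$ and $\|x-y\|\le\Gamma/3$. Then $\|z-x\|^2+V(x)\le\Gamma^2/9+2\Gamma^2/3<\Gamma'^2$. □

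Suppose that $\nu$ is a probability measure on designs with $\nu(\mathcal C_z)\ge\beta$ for every $\Gamma$-cover and every $z\in\mathcal X$. For any $\mu$ and any $\Gamma$-cover, Fubini's theorem gives an $x$ with $\mu\{z:x\in\mathcal C_z\}\ge\beta$. By part (b), some $y\in\mathcal Y$ has $\mu(\mathcal N(y,\Gamma'))\ge\beta/(n+1)$. In view of Proposition 4,

$$\alpha(\Gamma')\ge\frac\beta{n+1}. \tag{7}$$

**Proposition 8.** *For $n\ge2$ and $D\ge r$,*

$$\frac1{\alpha(\Gamma')}\le3n(n+1)(D/r)^n\qquad\text{and}\qquad\frac1{\alpha(\Gamma')}\le12n^2(n+1)Q.$$

*Proof.* *First bound.* If $D=r$, use (7) with the point mass at $0$ and $\beta=1$. Otherwise, let $\nu$ be uniform on the ball of radius $R=\sqrt{D^2-r^2}$ about $0$. Its intersection with the ball of radius $r$ about $z\in\mathcal X$ has least volume when $\|z\|=D$.

In that case, the intersection contains a double cone. The base is the disc of radius $a=rR/D$ bounded by the intersection of the two spheres. The axis has length

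$$R+r-D=\frac{2Rr}{R+r+D}\ge\frac{2a}3.$$

The volume is thus at least $2\omega_{n-1}a^n/(3n)\ge\omega_na^n/(3n)$. By Proposition 7(a), we may take $\beta=(r/D)^n/(3n)$ in (7).

*Second bound.* Put $\lambda=\min(D,\Gamma')/(4n)$, so that $D/\lambda\le4n(1+D/\Gamma')$. If $r\ge\lambda$, the second bound follows from the first.

Suppose that $r<\lambda$. Then $r<\Gamma'/8$, and so $\lambda\le\Gamma'/8\le\Gamma/3$. By Proposition 7(a) and (c), $\mathcal C_z$ contains a right cone of height $\lambda$ whose base is a disc of radius $r$ centered at $z$. This cone has volume $\omega_{n-1}r^{n-1}\lambda/n$.

The cone lies in the ball of radius $D+\lambda$ about $0$, whose volume is at most $e^{1/4}\omega_nD^n\le3\omega_{n-1}D^n$. With $\nu$ uniform on this ball, (7) holds with

$$\beta=\frac\lambda{3nD}\Big(\frac rD\Big)^{n-1}\ge\frac1{12n^2Q}.\qquad\square$$

*Proof of Theorem 4, upper bound.* Define $\eta$ by

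$$(\Gamma'-\eta)^2=\Gamma'^2-r^2/n,\qquad 0<\eta<\Gamma'-\Gamma. \tag{8}$$

Then $\eta\ge r^2/(2n\Gamma')$. Replacing $\Gamma'$ by $\Gamma'-\eta$ multiplies $r$ by $(1-1/n)^{1/2}$, and it multiplies $\Gamma'$ by at least this factor. Hence it multiplies $Q$ by at most $(1-1/n)^{-n/2}\le2$. Proposition 8 gives

$$\frac1{\alpha(\Gamma'-\eta)}\le24n^2(n+1)Q\le36n^3Q,$$

and Theorem 1 applies.

*Lower bound.* Consider the hyperplanes on which the last coordinate equals $2j\Gamma'$, $j\in\mathbb Z$. Let $A$ be their total area inside $\mathcal X$, and let $\mu$ be this area measure divided by $A$.

Every $x$ is within $\Gamma$ of a point $y$ whose distance to all the hyperplanes is at least $\Gamma$. The ball $\mathcal N(y,\Gamma')$ meets a nearest hyperplane in a disc of radius at most $r$, and it meets the others in a set of area zero. Hence $\alpha(\Gamma')\le\omega_{n-1}r^{n-1}/A$.

The central hyperplane gives $A\ge\omega_{n-1}D^{n-1}$. Since sections shrink away from the center, we also have $\omega_nD^n\le4\Gamma'A$, and so $2nA\ge\omega_{n-1}D^n/\Gamma'$. Adding the two inequalities yields $1/\alpha(\Gamma')\ge Q/(2n+1)$. By Theorem 1, $N\ge Q/(4n+2)\ge Q/(5n)$. □

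## Appendix F: Proof of Theorem 5

Let $D<r$. For an uncovered competitor $z$ and $w=z-x^k$, we now have $\|w-\Delta x^k\|^2+\|\Delta p^k\|^2>\Gamma'^2$. Since $\|\Delta x^k\|^2+\|\Delta p^k\|^2\le\Gamma^2$, inequality (6) still holds, and the correctness proof is unchanged. The adversary of Appendix D remains valid with $\Delta p^k=0$.

Let $D\ge r$. In Definition 2, Appendix A and Proposition 7, let the queries, the competitors and the variable $w$ of $V$ range over designs, and let the neighbors range over $\mathbb R^{n+m}$. The proofs of Theorem 1 and Proposition 4 are unchanged, and $\mathcal Z^1$ is still a subset of $\mathbb R^n$. The functions $\ell_y$ are still affine on $\mathbb R^n$, so parts (a) and (b) of Proposition 7 also hold.

The first bound of Proposition 8 uses only these two parts. With $\eta$ from (8), it gives

$$\frac1{\alpha(\Gamma'-\eta)}\le6n(n+1)(D/r)^n\le9n^2(D/r)^n,$$

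and the upper bound follows from Theorem 1.

For the lower bound, let $\mu$ be uniform on $\mathcal X$. Given $x$, take $y=(x,\Delta p)$ with $\|\Delta p\|=\Gamma$. The designs in $\mathcal N(y,\Gamma')$ form a ball of radius $r$. Hence $\alpha(\Gamma')\le(r/D)^n$, and Theorem 1 applies. □
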